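\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ind}{Index}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\title[Rigidity \& index of critical points]{Rigidity \& Index of Critical
Points for Symmetric Tensor Decomposition Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the least-squares decomposition of $\sum_{a=1}^d e_a^{\otimes3}$
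into $d$ symmetric rank-one terms. Arjevani and Vinograd computed the loss
and the Hessian spectrum along several symmetric families of critical
points, and suggested that a critical point of loss $\ell$ has index about
$d\ell$. We treat all critical points, with no assumption of symmetry or
boundedness. For the Frobenius norm, every critical point recovers all but
$216\ell$ of the target components exactly, and the rest form a critical
point of a problem of that smaller size. Large isotropy is thus forced at
every isolated critical point of low loss. The largest index at loss at
most $\ell$ is of order $\ell^2$ for $2\le\ell\le d$, whatever the
dimension. If zero eigenvalues are counted as well, the suggested relation
holds as a sharp upper bound and fails as a lower bound. For the
cubic-Gaussian norm, in contrast, the largest index below a fixed level
$L\notin6\mathbb Z$ is $\lfloor L/6\rfloor d+O(1)$.
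\end{abstract}

\maketitle

\section{Introduction}
A common way of decomposing a symmetric tensor is to run a local
optimization method on the squared error. A basic instance is
\begin{equation}\label{eq:opt}
\min_{W\in M(k,d)}\ \cL(W)\coloneqq
\Big\|\sum_{i=1}^k w_i^{\otimes3}-T\Big\|^2,
\qquad T=\sum_{a=1}^d e_a^{\otimes3},
\end{equation}
where $M(k,d)$ is the space of real $k\times d$ matrices, $w_i$ is the
$i$th row of $W$, and $e_1,\dots,e_d$ is the standard basis. The critical
points of $\cL$ are where such a method can stall. Arjevani and Vinograd
\cite{AV} analyzed a number of families of them by restricting to matrices
fixed by a large permutation group. Two questions remain. Do the other
critical points resemble these families? Does the relation between loss
and index seen along the families hold in general? This article addresses
both.

\section{Main results}\label{sec:main}
We fix the setting, state the results, and then compare them with earlier
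work. The general bounds are proved in the appendix.

We write $\cL_F$ for the loss \eqref{eq:opt} under the Frobenius norm, and
$\cL_\cN$ for the loss under the \emph{cubic-Gaussian} norm
\[
\|X\|_\cN^2=\EE_{x\sim\cN(0,I_d)}\inner{X,x^{\otimes3}}^2.
\]
The same symbols are used for all sizes $(k,d)$. Both losses are invariant
under the group $S_k\times S_d$ of row and column permutations. The
\emph{isotropy group} of $W$ is its stabilizer, and $\Delta S_m$ denotes
the group permuting the first $m$ rows and columns simultaneously. The
number of negative Hessian eigenvalues at $W$ is denoted by $\Ind(W)$, and
the number of nonpositive ones by $\Ind_0(W)$.

For $k=d$, the main theorem of \cite{AV} (Theorem 1 there) gives the loss,
the Hessian spectrum and the orbit length for seven families
$\fC_I,\fC_0,\dots,\fC_5$ of critical points of $\cL_F$. Their Theorem 2
does the same for three families of $\cL_\cN$. On this evidence, the
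relation
\begin{equation}\label{eq:conj}
\frac{\cL(W)}{d}\approx\frac{\Ind(W)}{d^2}
\end{equation}
is proposed in \cite[Section 2.2]{AV}, together with a variant that also
counts descent directions of higher order. Our contributions are as
follows.
\begin{itemize}[leftmargin=*]
\item Every critical point of $\cL_F$ reduces exactly to a \emph{core}
whose size is proportional to the loss. For isolated critical points of
low loss, the symmetry assumed in \cite{AV} becomes a conclusion.
\item For $\cL_F$, the index obeys a quadratic bound in the loss, free of
the dimension and of the optimal order. We also determine the exact
asymptotic range of the pair $(\cL_F/d,\Ind_0/d^2)$.
\item For $\cL_\cN$, we determine the largest index below a fixed level up
to an additive constant. It grows linearly with $d$.
\end{itemize}

\subsection{Structure of critical points}
Blocks of size zero are allowed in the next statement.

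\begin{theorem}\label{thm:core}
Let $W\in M(k,d)$ be any critical point of $\cL_F$. There is an integer
\[
0\le s\le216\,\big(\cL_F(W)+k-d\big)
\]
such that, after permuting rows and columns,
\begin{equation}\label{eq:form}
W=\begin{bmatrix}I_{k-s}&0\\Z&W_0\end{bmatrix},
\qquad W_0\in M(s,s+d-k),
\end{equation}
and the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The core $W_0$ is a critical point of the problem of its own size,
$\cL_F(W_0)=\cL_F(W)$, and $\Ind(W)\le\Ind(W_0)$.
\item For each $t\in\RR$, replacing $Z$ by $tZ$ gives a critical point
with the same loss.
\item If $W$ is an isolated critical point, or if the matrices
$w_iw_i^\top$ are linearly independent, then $Z=0$.
\end{enumerate}
\end{theorem}

For $k=d$, one always has $s\ge\cL_F(W)$, by \eqref{eq:crit} below applied
to $W_0$. The bound on $s$ is therefore of the right order at every
critical point. The theorem extends to tensors of any order $n\ge3$
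(Proposition~\ref{prop:order}).

\begin{cor}\label{cor:sym}
Let $k=d$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Let $W$ be a critical point of $\cL_F$ that is isolated or
invertible. Up to permutations, $W=I_{d-s}\oplus W_0$ with
$s\le216\,\cL_F(W)$. Its isotropy group contains a conjugate of
$\Delta S_{d-s}$, its orbit has length at most $(d!)^2/(d-s)!$, and its
Hessian spectrum is given by Table~\ref{tab:spec}.
\item For each $L>0$, the critical values of $\cL_F$ in $[0,L]$ form a
finite set, which is the same for all $d\ge216L$.
\end{enumerate}
\end{cor}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}\hline
Eigenvalue&Multiplicity\\\hline\hline
$18$&$d-s$\\
$6$&$(d-s)(d-1)$\\
each of the $s$ eigenvalues of $6\,\Gamma(W_0)$&$d-s$\\
each of the $s^2$ Hessian eigenvalues at $W_0$&$1$\\\hline
\end{tabular}
\medskip
\caption{The exact Hessian spectrum of $\cL_F$ at $I_{d-s}\oplus W_0$.
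Here $\Gamma(V)$ is the entrywise square of $VV^\top$.}
\label{tab:spec}
\end{table}

The three families of bounded loss in \cite[Theorem 1]{AV} are special
cases. The core of $\fC_I$ is empty, that of $\fC_5$ is $[0]$, and that of
$\fC_4$ is the $2\times2$ matrix with entries $1/2$. By part (b), along
any family of bounded loss, the loss takes only finitely many values. In
particular, it cannot be a nonconstant Puiseux series in $d$.

\subsection{Index of saddles}
Throughout this subsection, $k=d$.

\subsubsection{The Frobenius norm}
Theorem~\ref{thm:core} gives at once $\Ind(W)\le(216\,\cL_F(W))^2$. The
next theorem refines this bound and also treats $\Ind_0$.

\begin{theorem}\label{thm:frob}
There is an absolute constant $C$ such that every critical point
$W\in M(d,d)$ of $\cL_F$, of loss $\ell$, satisfies
\begin{align}
\Ind(W)&\le216\,\ell^2+C\ell^{9/5},\label{eq:quad}\\
\Ind_0(W)&\le(d+Cd^{4/5})\,\ell.\label{eq:lin}
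\end{align}
For each integer $1\le m\le d$, there is a critical point of loss $m-1/m$
and index $m(m-1)$. The set of limit points of $(\ell/d,\Ind_0(W)/d^2)$,
over all sequences of critical points with $d\to\infty$, is exactly the
triangle $\{(x,y):0\le y\le x\le1\}$.
\end{theorem}

Thus the two sides of \eqref{eq:conj} have different orders along
\emph{every} family with $0<\ell=o(d)$: the right side divided by the left
tends to zero.

The Hessian form is nonpositive on a descent direction of any order, so a
linear space of such directions has dimension at most $\Ind_0$. For the
variant of \eqref{eq:conj} with $\Ind_0$ in place of $\Ind$, the theorem
gives a complete answer. Asymptotically, the normalized loss bounds the
normalized count from above, and there is no other constraint.

\subsubsection{The cubic-Gaussian norm}
For this norm, the index admits no bound in terms of the loss alone.

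\begin{theorem}\label{thm:gauss}
Fix $L>0$ and let $d\to\infty$. Every critical point $W\in M(d,d)$ of
$\cL_\cN$ with $\cL_\cN(W)\le L$ satisfies
\[
\Ind(W)\le\Ind_0(W)\le\lfloor L/6\rfloor\,d+O_L(1).
\]
For each fixed integer $m\ge1$ and all large $d$, there is a critical
point of loss $6m+O_m(1/d)$ and index at least $m(d-m-2)$. Hence, if $L$
is not a multiple of $6$, the largest index of a critical point of loss
at most $L$ is $\lfloor L/6\rfloor\,d+O_L(1)$.
\end{theorem}

\subsection{Related work}
The closest work is \cite{AV}, discussed above. Other relevant results
fall into two groups.

\subsubsection{Critical points}
For $k=1$, the Frobenius problem amounts to finding the eigenvectors of an
orthogonally decomposable tensor. These were determined by Robeva
\cite{Rob}; see \cite{CLW} for the landscape and \cite{Siu} for Morse
theory on the sphere. For quadratic networks, that is, tensors of order
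two, all critical points and their Hessian signatures are described in
\cite{ABKPT}. The symmetry of the critical points found by gradient
methods for \eqref{eq:opt} was observed in \cite{ABFKTW}. Arjevani
\cite{Arj} showed that, for generic invariant functions, critical points
adjacent to a symmetric one inherit part of its symmetry.
Corollary~\ref{cor:sym} concerns one specific loss, and needs neither
genericity nor adjacency.

\subsubsection{Identifiability}
At loss zero, Theorem~\ref{thm:core} is a statement about exact
decompositions, and better results are known. These are due to Kruskal
\cite{Kru} for $k=d$, and to Lovitz and Petrov \cite[Section 7.2]{LP} for
$k>d$. The robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan
\cite{BCV} covers much more general targets than ours, but assumes bounded
factors, no surplus terms and inverse polynomial error. Our main tool,
Lemma~\ref{lem:axes}, allows unbounded factors, surplus terms and a
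squared error proportional to $d$. Its proof adapts the Fourier argument
showing that dictators minimize total influence among balanced Boolean
functions \cite[Chapter 2]{OD}, in the spirit of the stability theorem of
Friedgut, Kalai and Naor \cite{FKN}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} expresses criticality through an orthogonal
projection. Section~\ref{sec:rigid} states the three lemmas behind the
general bounds. Section~\ref{sec:families} constructs the families showing
that the bounds are sharp. Appendix~\ref{app:gen} collects the Hessian
formulas, and Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}
Unlabeled norms and inner products are Euclidean or Frobenius. Given
$W\in M(k,d)$, put
\[
S=\sum_iw_i^{\otimes3},\qquad R=T-S.
\]
Tensors are regarded as trilinear forms. We write $R_x$ for the matrix
$R(x,\cdot,\cdot)$ and $R_a$ for $R_{e_a}$, and likewise for $S$. Thus
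\[
S_x=\sum_i\inner{w_i,x}\,w_iw_i^\top,\qquad S_x+R_x=\diag(x).
\]
The matrices $E_a=e_ae_a^\top$ and
$E_{ab}=(e_ae_b^\top+e_be_a^\top)/\sqrt2$, taken over unordered pairs
$a\ne b$, form an orthonormal basis of the symmetric matrices.

Let $\cW=\spn\{w_iw_i^\top\}$ and $q=\dim\cW\le k$. Let $Q$ be the
orthogonal projection onto $\cW$, and $Q^\perp$ the complementary
projection. The \emph{defect} of $\cW$ is its total off-diagonal weight,
\begin{equation}\label{eq:defect}
\tau\coloneqq\sum_{a<b}\|QE_{ab}\|^2=q-\sum_a\|QE_a\|^2.
\end{equation}
By the first expression, the defect does not increase on passing to a
subspace. We also put $\sigma_a=\sum_{b\ne a}\|QE_{ab}\|^2$, so that
$\sum_a\sigma_a=2\tau$. Since $S_a\in\cW$, we have
$\|Q^\perp E_a\|\le\|R_a\|$. Hence, for every $W$,
\begin{equation}\label{eq:tau}
0\le\tau\le\|R\|^2+q-d.
\end{equation}

A matrix $W$ is critical for $\cL_F$ if and only if $R(w_i,w_i,\cdot)=0$
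for all $i$, that is, $R_x\perp\cW$ for all $x$. In that case,
\begin{equation}\label{eq:crit}
S_x=Q\diag(x),\quad R_x=Q^\perp\diag(x),\quad
\cL_F(W)=\sum_a\|R_a\|^2\le d.
\end{equation}
In particular, $\|S_x\|\le\|x\|$ and $\|R_x\|\le\|x\|$.

For the cubic-Gaussian norm, define $r\in\RR^d$ by $r_a=\tr R_a$, and let
\begin{multline}\label{eq:tilde}
\tilde R(x,y,z)=R(x,y,z)\\
+\tfrac12\big(\inner{r,x}\inner{y,z}+\inner{r,y}\inner{x,z}
+\inner{r,z}\inner{x,y}\big).
\end{multline}
Wick's formula gives $\inner{R,X}_\cN=6\inner{\tilde R,X}$ for symmetric
$X$. Therefore
\[
\cL_\cN(W)=6\|R\|^2+9\|r\|^2,
\]
and $W$ is critical for $\cL_\cN$ if and only if
$\tilde R(w_i,w_i,\cdot)=0$ for all $i$.

\section{Rigidity properties}\label{sec:rigid}
By \eqref{eq:tau}, a small loss forces $\cW$ to be mostly diagonal. We
want to deduce that most rows point nearly along coordinate axes. The
difficulty is that the matrices $w_iw_i^\top$ may be arbitrarily close to
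linearly dependent. A priori, they could all lie near a small subspace of
$\cW$ and produce the diagonal matrices only through cancellation. The
first lemma excludes this.

\begin{lemma}\label{lem:axes}
Let $w_1,\dots,w_q\in\RR^d$ be unit vectors such that the matrices
$w_iw_i^\top$ are linearly independent, and let $\tau$ be the defect of
their span. For every $0<\eps\le1/4$, there are a set $I\subseteq[q]$ with
$|I|\ge q-8\tau/\eps$ and distinct indices $a(i)$, $i\in I$, such that
\[
\inner{w_i,e_{a(i)}}^2\ge1-\eps\qquad(i\in I).
\]
\end{lemma}

The proof regards the squared length of the projection of $e_a$ onto
$\spn\{w_i:i\in J\}$ as a function of a random set $J$. On average over
$a$, these functions are nearly Boolean and balanced, and have nearly the
least possible total influence. Most of them therefore depend mainly on a
single index $i$, and this index identifies the row close to $e_a$.

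At a critical point of $\cL_F$, approximate alignment improves to exact
alignment.

\begin{lemma}\label{lem:exact}
Let $W$ be a critical point of $\cL_F$, and suppose $\sigma_a\le1/4$. If a
nonzero row $w$ satisfies $\inner{w,e_a}^2\ge\frac{25}{26}\|w\|^2$, then
$w$ is a multiple of $e_a$.
\end{lemma}

These two lemmas yield Theorem~\ref{thm:core}. They are not particular to
order three.

\begin{prop}\label{prop:order}
Let $n\ge3$, and fix nonzero reals $\alpha_1,\dots,\alpha_k$.
Theorem~\ref{thm:core} holds for the loss
$\|\sum_i\alpha_iw_i^{\otimes n}-\sum_ae_a^{\otimes n}\|^2$ with the
following changes. The constant $216$ becomes a constant depending only on
$n$, each row carries its coefficient $\alpha_i$, the block $I_{k-s}$
becomes $\diag(c_i)$ with $\alpha_ic_i^n=1$, and $w_iw_i^\top$ becomes
$w_i^{\otimes(n-1)}$.
\end{prop}

The last lemma provides many directions of positive curvature. We write
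$H_F[U]$ and $H_\cN[U]$ for the Hessian quadratic forms at $W$.

\begin{lemma}\label{lem:pos}
Let $W\in M(d,d)$ be arbitrary, and put $\ell=\|R\|^2$. Let $\kappa\ge1$
satisfy $\|S_x\|\le\kappa\|x\|$ for all $x$. For every $0<\eps<1$, there
is a subspace $\cX\subseteq M(d,d)$ of codimension at most
\[
d\Big\lfloor\frac{\ell}{(1-\eps)^2}\Big\rfloor
+\frac{144\,\kappa^2\ell}{\eps^4}
\]
such that $H_F[WX^\top]\ge3\eps^2\|X\|^2$ for all $X\in\cX$.
\end{lemma}

\section{Families of extremal critical points}\label{sec:families}
This section proves the existence claims in Theorems~\ref{thm:frob} and
\ref{thm:gauss}. As in \cite{AV}, we use the fact that the gradient of an
invariant function is tangent to each fixed point space. A critical point
of the restriction to such a space is therefore critical.

\subsection{The Frobenius norm}\label{sec:famF}
The examples are direct sums of families from \cite{AV}. For completeness,
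we verify the properties that are needed. Direct sums are treated in
Appendix~\ref{app:gen}.

\subsubsection{Quadratic index}
Let $\fC_1(m)$ be the $m\times m$ matrix with all entries $1/m$. Here
$S=m^{-2}\one^{\otimes3}$ and $R(\one,\one,\cdot)=0$, so $\fC_1(m)$ is
critical. Its loss is $m-1/m$. If all rows $u_i$ of $U$ are orthogonal to
$\one$, then \eqref{eq:hess2} gives
\[
\tfrac16H_F[U]=\frac1{m^2}\Big\|\sum_iu_i\Big\|^2-\frac2m\sum_i\|u_i\|^2
\le-\frac1m\|U\|^2.
\]
If all $u_i$ are multiples of $\one$, then $H_F[U]\ge0$ by
\eqref{eq:hess1}. So the index is $m(m-1)$. By \eqref{eq:sum},
$I_{d-m}\oplus\fC_1(m)$ has the same loss and index.

\subsubsection{The triangle}
Let $\Pi$ be the orthogonal projection onto $\one^\perp$ in $\RR^m$. The
components of $T$ with three, two, one and no factors in $\one^\perp$ have
squared norms $(m-1)(m-2)/m$, $3(m-1)/m$, $0$ and $1/m$, respectively.
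Hence, at $W=\alpha\Pi+\beta(I-\Pi)$,
\[
m\,\cL_F=(m-1)(m-2)(\alpha^3-1)^2+3(m-1)(\alpha^2\beta-1)^2+(\beta^3-1)^2.
\]
This function is stationary when
\begin{align*}
(m-2)\alpha(\alpha^3-1)+2\beta(\alpha^2\beta-1)&=0,\\
(m-1)\alpha^2(\alpha^2\beta-1)+\beta^2(\beta^3-1)&=0.
\end{align*}
With $\alpha=\xi/m$, these equations are polynomial in $(\xi,\beta,1/m)$.
At $1/m=0$ they become $\xi+2\beta=0$ and $\beta^2(\beta^3-1)=0$, which
have the nondegenerate solution $(\xi,\beta)=(-2,1)$. For large $m$, the
implicit function theorem gives an invertible critical point $\fC_2(m)$ of
loss $m-O(1)$. By the Schur product theorem, $\Gamma(\fC_2(m))$ is
positive definite.

Given $0\le y\le x\le1$, put $m=\lfloor\sqrt d\rfloor$. Let $W\in M(d,d)$
be the direct sum of a zero block of size $\lfloor yd\rfloor$, of
$\lfloor(x-y)d/m\rfloor$ copies of $\fC_2(m)$, and of an identity block.
Its loss is $xd+o(d)$. By \eqref{eq:sum}, the zero rows contribute
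$\lfloor yd\rfloor d$ zero eigenvalues, each copy of $\fC_2(m)$
contributes at most $m^2$ nonpositive eigenvalues, and all other
eigenvalues are positive. Therefore $\Ind_0(W)=yd^2+O(d^{3/2})$, and
$(x,y)$ is a limit point.

\subsection{The cubic-Gaussian norm}\label{sec:famN}
Fix $m\ge1$ and let $p=d-m\to\infty$. Implicit constants depend on $m$. We
first construct a critical point with $p$ rows. For $m=1$, it is modeled
on the nonzero rows of the family $\mathfrak D_2$ of \cite{AV}. We then
split one row, a device due to Fukumizu and Amari \cite{FA}.

\subsubsection{A critical point with $p$ rows}
Let $A=[p]$ and $B=[d]\setminus A$, with indicator vectors $\one_A$ and
$\one_B$. The matrices in $M(p,d)$ fixed by $\Delta S_p$ and by all
permutations of the last $m$ columns have rows
\[
v_a=\alpha e_a+\frac{\beta-\alpha}{p}\one_A+\frac\gamma p\one_B,
\qquad a\in A.
\]
Restrict $(\alpha,\beta,\gamma)$ to the box $[1/2,2]^3$. Then
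$\nu\coloneqq\|v_a\|^2=\alpha^2+O(1/p)$ and
$r=(1-\nu\beta)\one_A+(1-\nu\gamma)\one_B$. Project $R$ onto the third
tensor powers of $\RR^B$ and of $\RR^A\cap\one_A^\perp$. This gives
\begin{multline*}
\cL_\cN\ge6m-O(p^{-2})+6\,\frac{(p-1)(p-2)}p(1-\alpha^3)^2\\
+9p(1-\nu\beta)^2+9m(1-\nu\gamma)^2.
\end{multline*}
At $(1,1,1)$, we have $\nu=1+m/p^2$, $\|r\|^2=O(p^{-3})$ and
\[
\|R\|^2=p\nu^3+p(p-1)\frac{m^3}{p^6}-2p\Big(1+\frac m{p^3}\Big)+p+m
=m+O(1/p).
\]
A minimizer over the box therefore has loss $6m+O(1/p)$ and satisfies
\[
\alpha=1+O(1/p),\qquad\beta=1+O(1/p),\qquad\gamma=1+O(p^{-1/2}).
\]
For large $p$, it lies in the interior of the box, and so is critical.

At this point, $(\beta-\alpha)/p=O(p^{-2})$, and hence
$g\coloneqq\inner{v_1,v_2}=O(p^{-2})$. The number $\mu=\inner{r,v_a}$ does
not depend on $a$. Both $T(v_1,v_1,v_2)$ and
$S(v_1,v_1,v_2)=\nu^2g+\nu g^2+(p-2)g^3$ are $O(p^{-2})$. By criticality,
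\[
0=\tilde R(v_1,v_1,v_2)=O(p^{-2})+\tfrac12\mu(\nu+2g),
\]
so $\mu=O(p^{-2})$. Moreover, $T(v_1,v_2,v_3)=m\gamma^3p^{-3}+O(p^{-4})$.
Consequently, for large $p$,
\begin{align*}
\theta\coloneqq\tilde R(v_1,v_2,v_3)
&=T(v_1,v_2,v_3)-3\nu g^2-(p-3)g^3+\tfrac32\mu g\\
&=(m+o(1))\,p^{-3}>0.
\end{align*}
Let $V$ be the space of vectors $x=\sum_{b=2}^pc_bv_b$ with $\sum_bc_b=0$.
Since $\tilde R(v_1,v_b,v_b)=0$, symmetry gives
\[
\|x\|_*^2\coloneqq-\tilde R(v_1,x,x)=-\theta\sum_{b\ne b'}c_bc_{b'}
=\theta\sum_bc_b^2.
\]
Thus $\dim V=p-2$, and $\|\cdot\|_*$ is a Euclidean norm on $V$.

\subsubsection{Splitting a row}
Put $t=(m+1)^{1/3}$. Replace $v_1$ by the row $tv_1$ together with $m$
copies of $-v_1$. This leaves $S$ unchanged, and gives a critical point in
$M(d,d)$ with the same loss.

Given $x_1,\dots,x_m\in V$, let $U$ move the $j$th copy of $-v_1$ by
$x_j$, move the row $tv_1$ by $-t^{-2}\sum_jx_j$, and fix the other rows.
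The first variation of $S$ along $U$ vanishes. By \eqref{eq:hessN} and the
Cauchy--Schwarz inequality,
\[
\tfrac1{72}H_\cN[U]=\frac1{m+1}\Big\|\sum_jx_j\Big\|_*^2-\sum_j\|x_j\|_*^2
\le-\frac1{m+1}\sum_j\|x_j\|_*^2.
\]
Hence the index is at least $m(p-2)=m(d-m-2)$.

\section{Concluding remarks}
Under the Frobenius norm with $k=d$, the critical points below a given
level come from problems of bounded size. Their number of negative
eigenvalues therefore stays bounded as the dimension grows. Under the
cubic-Gaussian norm, the trace term couples all the coordinates, and each
missing component can contribute about $d$ negative eigenvalues.

The constant $216$ has not been optimized. For $k=d$,
Theorem~\ref{thm:core} gives no information once $\ell\ge d/216$, although
\eqref{eq:lin} still does. We have not classified the possible cores. The
best leading constant in \eqref{eq:quad} lies between $1$ and $216$, and
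we do not know whether $\Ind(W)\le\cL_F(W)^2$ at every critical point.

\appendix

\section{Generalities}\label{app:gen}
Let $U\in M(k,d)$ have rows $u_i$. The first variation of $S$ along $U$ is
\[
\dot S=\sum_i\big(u_i\otimes w_i\otimes w_i+w_i\otimes u_i\otimes w_i
+w_i\otimes w_i\otimes u_i\big).
\]
Differentiating the loss twice along $W+tU$ gives
\begin{align}
H_F[U]&=2\|\dot S\|^2-12\sum_iR(w_i,u_i,u_i),\label{eq:hess1}\\
H_\cN[U]&=2\|\dot S\|_\cN^2-72\sum_i\tilde R(w_i,u_i,u_i).\label{eq:hessN}
\end{align}
With $G_{ij}=\inner{w_i,w_j}$, the first formula expands to
\begin{multline}\label{eq:hess2}
\tfrac16H_F[U]=\sum_{i,j}G_{ij}^2\inner{u_i,u_j}
+2\sum_{i,j}G_{ij}\inner{w_i,u_j}\inner{u_i,w_j}\\
-2\sum_iR(w_i,u_i,u_i).
\end{multline}

Suppose that $W=\bigoplus_bW_b$ is block diagonal. Then $R$ is the direct
sum of the residuals of the blocks. Hence $\cL_F$ is additive, and $W$ is
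critical for $\cL_F$ exactly when every $W_b$ is. Partition $U$ into the
corresponding blocks $U_{bb'}$. Since $G$ is block diagonal, the last two
sums in \eqref{eq:hess2} involve only the blocks $U_{bb}$. Writing $H_F^b$
for the Hessian at $W_b$, we get
\begin{equation}\label{eq:sum}
H_F[U]=\sum_bH_F^b[U_{bb}]
+6\sum_{b\ne b'}\tr\big(U_{bb'}^\top\,\Gamma(W_b)\,U_{bb'}\big).
\end{equation}
Each $\Gamma(W_b)$ is positive semidefinite, as it is the Gram matrix of
the matrices $w_iw_i^\top$ in that block.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:axes}}
For $J\subseteq[q]$, let $P_J$ be the orthogonal projection onto
$Y_J=\spn\{w_i:i\in J\}$, and let $Q_J$ be the orthogonal projection onto
$\cW_J=\spn\{w_iw_i^\top:i\in J\}$. Define
\[
p_a(J)=\|P_Je_a\|^2,\qquad h_a(J)=\|Q_JE_a\|^2.
\]

\emph{Step 1: inequalities for fixed sets.}
We have $\cW_J\subseteq Y_J\otimes Y_J$, so $h_a\le p_a^2\le p_a$. The
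space $\cW_J$ has dimension $|J|$ and defect at most $\tau$. Therefore
\begin{equation}\label{eq:chain}
|J|-\tau\le\sum_ah_a(J)\le\sum_ap_a(J)^2\le\sum_ap_a(J)=\dim Y_J\le|J|.
\end{equation}
For any $J,K\subseteq[q]$, the space $Y_J^\perp\otimes Y_K^\perp$ is
orthogonal to $\cW_{J\cup K}$. (Product functionals of this kind are
standard in proofs of identifiability; see \cite[Section 4]{LP}.)
Projecting $E_a=e_a\otimes e_a$ onto the two spaces gives
$h_a(J\cup K)+(1-p_a(J))(1-p_a(K))\le1$, that is,
\begin{equation}\label{eq:union}
h_a(J\cup K)\le p_a(J)+p_a(K)-p_a(J)p_a(K).
\end{equation}
Take $K=J^c$ and sum over $a$. By \eqref{eq:chain}, this gives
$\sum_ap_a(J)p_a(J^c)\le\tau$. Using \eqref{eq:chain} again, for both $J$
and $J^c$, we obtain
\begin{equation}\label{eq:odd}
\sum_a\big(p_a(J)-p_a(J^c)\big)^2\ge q-4\tau.
\end{equation}
Put $D_ip_a(J)=p_a(J\cup\{i\})-p_a(J\setminus\{i\})$. Adding one vector to
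a span increases its dimension by at most one, so
\begin{equation}\label{eq:infl}
D_ip_a(J)\ge0,\qquad\sum_aD_ip_a(J)\le1.
\end{equation}

\emph{Step 2: the Fourier expansion.}
Let $J$ be a uniformly random subset of $[q]$. Put $\chi_i=1$ if $i\in J$
and $\chi_i=-1$ otherwise, and write
\[
p_a(J)=\sum_{F\subseteq[q]}\hat p_a(F)\prod_{i\in F}\chi_i,
\qquad\omega_j=4\sum_a\sum_{|F|=j}\hat p_a(F)^2.
\]
Complementing $J$ negates every $\chi_i$. By Parseval's identity,
\eqref{eq:odd} and \eqref{eq:infl},
\[
\sum_{j\text{ odd}}\omega_j\ge q-4\tau,\qquad
\sum_jj\,\omega_j=\sum_{i,a}\EE(D_ip_a)^2\le q.
\]
Hence $2\omega_1\ge3\sum_{j\text{ odd}}\omega_j-\sum_jj\omega_j\ge
2q-12\tau$.

Let $\pi_{ia}=\EE D_ip_a=2\hat p_a(\{i\})\ge0$. We have
\[
\sum_{i,a}\pi_{ia}^2=\omega_1\ge q-6\tau,\qquad\sum_a\pi_{ia}\le1,\qquad
\sum_i\pi_{ia}^2\le4\operatorname{Var}(p_a)\le1.
\]
The last inequality holds because $0\le p_a\le1$. Let $a(i)$ maximize
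$\pi_{ia}$ over $a$, and put $\delta_i=1-\pi_{i,a(i)}\ge0$. Since
$\pi_{i,a(i)}\ge\sum_a\pi_{ia}^2$, we get $\sum_i\delta_i\le6\tau$. Since
$2(3/4)^2>1$, the map $i\mapsto a(i)$ is injective on
$I_0=\{i:\delta_i\le1/4\}$.

\emph{Step 3: from influences to alignment.}
Let $\eta_a=\EE(p_a-h_a)$. By \eqref{eq:chain}, $\sum_a\eta_a\le\tau$.
Apply \eqref{eq:union} to the sets $J\setminus\{i\}$ and $\{i\}$:
\begin{align*}
\inner{w_i,e_a}^2=p_a(\{i\})&\ge h_a(J\cup\{i\})-p_a(J\setminus\{i\})\\
&=D_ip_a(J)-(p_a-h_a)(J\cup\{i\}).
\end{align*}
Since $p_a-h_a\ge0$, its expectation conditional on $i\in J$ is at most
$2\eta_a$. Averaging over $J$ therefore gives
\[
1-\inner{w_i,e_{a(i)}}^2\le\delta_i+2\eta_{a(i)}.
\]
Set $\zeta_i=\delta_i+2\eta_{a(i)}$ for $i\in I_0$, and $\zeta_i=\delta_i$
otherwise. By injectivity on $I_0$, $\sum_i\zeta_i\le8\tau$. The set
$I=\{i:\zeta_i\le\eps\}$ is contained in $I_0$ and has at least
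$q-8\tau/\eps$ elements. It has the required properties. \qed

\subsection{Proof of Lemma~\ref{lem:exact}}
Rescale $w$ to $v=e_a+z$ with $z\perp e_a$. The hypothesis says that
$t\coloneqq\|z\|\le1/5$. Suppose that $t>0$, and put $\rho=\|R_a\|$.

By \eqref{eq:crit}, $R(e_a,e_a,e_a)=\inner{R_a,E_a}=\rho^2$. Expanding the
identity $R(v,v,e_a-2z)=0$ and using $\|R_z\|\le t$, we get
\[
\rho^2=3R(e_a,z,z)+2R(z,z,z)\le3\rho t^2+2t^3.
\]
Thus $x=\rho/t$ satisfies $5x^2\le3x+2$, and so $\rho\le t$.

On the other hand, $vv^\top=E_a+N+zz^\top$ lies in $\cW$, where
$N=\sqrt2\sum_{b\ne a}z_bE_{ab}$. We have $\|N\|^2=2t^2$, and the
Cauchy--Schwarz inequality gives $\|QN\|^2\le2t^2\sigma_a\le t^2/2$.
Applying $Q^\perp$ to $vv^\top$ yields
\[
\rho=\|Q^\perp(N+zz^\top)\|\ge\sqrt{3/2}\,t-t^2>t.
\]
This is a contradiction, so $t=0$. \qed

\subsection{Proof of Theorem~\ref{thm:core}}
Choose $q$ rows whose matrices $w_iw_i^\top$ form a basis of $\cW$. Apply
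Lemma~\ref{lem:axes} to their normalizations with $\eps=1/26$. It pairs at
least $q-208\tau$ rows with distinct coordinates. At most $8\tau$
coordinates have $\sigma_a>1/4$. By Lemma~\ref{lem:exact}, there is thus a
set $A'\subseteq[d]$ with $|A'|\ge q-216\tau$ such that, for each
$a\in A'$, some row equals $c_ae_a$ with $c_a\ne0$. Fix one such row for
each $a\in A'$, and let $K$ index the other $k-|A'|$ rows of $W$.

For $a\in A'$, we have $E_a\in\cW$. By \eqref{eq:crit}, $R_a=0$ and
$S_a=E_a$. The latter identity reads
\begin{equation}\label{eq:slice}
(1-c_a^3)E_a=\sum_{j\in K}\inner{w_j,e_a}\,w_jw_j^\top.
\end{equation}
Let $A=\{a\in A':c_a=1\}$. By \eqref{eq:slice}, $\cW$ is spanned by the
$w_jw_j^\top$ with $j\in K$ and the $E_a$ with $a\in A$. Hence
$q\le k-|A'|+|A|$. Together with \eqref{eq:tau}, this gives
\[
s\coloneqq k-|A|\le2(k-q)+216\tau\le216\,\big(\cL_F(W)+k-d\big).
\]
Moving the coordinates in $A$ and their rows to the front gives
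\eqref{eq:form}.

Let $B=[d]\setminus A$. Since $R$ is symmetric and $R_a=0$ for $a\in A$,
the tensor $R$ is supported on $B^3$. So is
\[
\sum_{j>k-s}w_j^{\otimes3}=\sum_{b\in B}e_b^{\otimes3}-R.
\]
Multiplying the $A$-coordinates of the last $s$ rows by $t$ therefore
changes neither this sum nor $R$. It also leaves each $R(w_j,w_j,\cdot)$
unchanged. This proves (b). Taking $t=0$ shows that $W_0$ is critical and
has the same loss as $W$.

Let $U_0$ be the block of $U$ in the position of $W_0$. The restriction of
$\dot S$ to $B^3$ is the first variation for the smaller problem at $W_0$
along $U_0$. The sum involving $R$ in \eqref{eq:hess1} is the same for the
two problems. Hence $H_F[U]$ is at least the Hessian form at $W_0$
evaluated on $U_0$. The map $U\mapsto U_0$ thus sends any negative
definite subspace injectively to a negative definite subspace. This
completes (a).

If $W$ is isolated, then $Z=0$ by (b). If the $w_iw_i^\top$ are linearly
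independent, then $Z=0$ by \eqref{eq:slice} with $a\in A$. This proves
(c). \qed

\subsection{Proof of Corollary~\ref{cor:sym}}
If $W$ is invertible, the matrices $w_iw_i^\top$ are linearly independent.
So in both cases of (a), Theorem~\ref{thm:core} gives
$W=I_{d-s}\oplus W_0$ up to permutations. This matrix is fixed by
$\Delta S_{d-s}$, which bounds the orbit length. For the spectrum, apply
\eqref{eq:sum} to $W_0$ and $d-s$ blocks $[1]$, each of which has Hessian
$18$ and $\Gamma=1$.

For (b), let $d\ge216L$. By Theorem~\ref{thm:core}, each critical value in
$[0,L]$ occurs in some size $s\le216L$. Conversely, each critical value in
such a size occurs in size $d$, by adding an identity block. Finally, a
real polynomial has finitely many critical values, since these form a
semialgebraic subset of $\RR$ of measure zero. \qed

\subsection{Proof of Proposition~\ref{prop:order}}
Let $n\ge4$. Put $\cW=\spn\{w_i^{\otimes(n-1)}\}$ and
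$E_a=e_a^{\otimes(n-1)}$, and read $\diag(x)$ as $\sum_ax_aE_a$. Define
$\tau=q-\sum_a\|QE_a\|^2$. This is the trace of the compression of $Q$ to
the orthogonal complement of the $E_a$, so it is again monotone in $\cW$.
Since the $\alpha_i$ are nonzero, \eqref{eq:tau} and \eqref{eq:crit} hold
as before.

In the proof of Lemma~\ref{lem:axes}, we now have
$h_a\le p_a^{n-1}\le p_a^2$. Inequality \eqref{eq:union} follows by using
$Y_J^\perp\otimes Y_K^\perp\otimes(\RR^d)^{\otimes(n-3)}$. The rest of
that proof is unchanged.

For Lemma~\ref{lem:exact}, let $E_{ab}$ be the normalized symmetrization
of $e_a^{\otimes(n-2)}\otimes e_b$. Over ordered pairs $a\ne b$, these
tensors are orthonormal and orthogonal to the $E_c$. Hence
$\sum_a\sigma_a\le\tau$. With $v,z,t,\rho$ as before, write
\[
\phi(y)=\inner{R,(e_a+yz)^{\otimes n}}=\sum_{j=0}^n\binom nj\phi_jy^j.
\]
Then $\phi_0=\rho^2$, $|\phi_j|\le\rho t^j$ for $j<n$, and
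$|\phi_n|\le t^n$. Criticality gives $\phi(1)=\phi'(1)=0$. So, for
$t\le1$,
\[
\rho^2=\sum_{j\ge2}(j-1)\binom nj\phi_j=O_n(\rho t^2+t^3).
\]
Also, $v^{\otimes(n-1)}=E_a+\sqrt{n-1}\sum_{b\ne a}z_bE_{ab}+O_n(t^2)$. If
$\sigma_a\le1/4$ and $t$ is small, applying $Q^\perp$ gives $\rho\ge t$.
The two estimates force $t=0$ once $t$ is below a threshold depending only
on $n$. Thus Lemma~\ref{lem:exact} holds with some $1-\eps_n$ in place of
$25/26$, where $0<\eps_n\le1/4$.

The proof of Theorem~\ref{thm:core} now applies with the constant
$8/\eps_n+8$. In \eqref{eq:slice}, replace $c_a^3$ by $c_a^n$ times the
coefficient of its row, and $w_jw_j^\top$ by
$\alpha_jw_j^{\otimes(n-1)}$. In place of \eqref{eq:hess1}, use
\[
H_F[U]=2\|\dot S\|^2-2n(n-1)\sum_i\alpha_iR(w_i,\dots,w_i,u_i,u_i).
\]
The remaining steps are the same. \qed

\subsection{Proof of Lemma~\ref{lem:pos}}
Let $x_1,\dots,x_d$ be the rows of $X$. Substituting $u_i=Xw_i$ in
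\eqref{eq:hess2} gives
\[
\tfrac16H_F[WX^\top]=\sum_b\|S_{x_b}\|^2+2\sum_c\tr(S_cXS_cX)
-2\sum_c\tr(X^\top R_cXS_c).
\]
Now use $S_c=E_c-R_c$ and $\tr(E_cXE_cX)=X_{cc}^2\ge0$. We obtain
\[
\tfrac16H_F[WX^\top]\ge\sum_b\|S_{x_b}\|^2-2\Psi(X),
\]
where
\[
\Psi(X)=\sum_c\big[\tr(R_cXS_cX)+\tr(E_cXR_cX)+\tr(X^\top R_cXS_c)\big].
\]
The coefficient array of each of the three quadratic forms in $\Psi$ is a
rearrangement of $\sum_cR_c\otimes S_c$ or of $\sum_cR_c\otimes E_c$. The
second array has squared norm $\ell$. The first has squared norm
\[
\sum_{a,b}\|S_{R(e_a,e_b,\cdot)}\|^2\le\kappa^2\ell.
\]
So the symmetric matrix of $2\Psi$ has Frobenius norm at most
$6\kappa\sqrt\ell$, and at most $144\kappa^2\ell/\eps^4$ of its
eigenvalues exceed $\eps^2/2$. On a subspace of at most that codimension,
$2\Psi(X)\le\eps^2\|X\|^2/2$.

Next, diagonalize the quadratic form $y\mapsto\|S_y\|^2$ in an orthonormal
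basis of $\RR^d$. A basis vector $y$ with $\|S_y\|<\eps$ has
$\|R_y\|>1-\eps$. Since the $\|R_y\|^2$ sum to $\ell$, there are at most
$\lfloor\ell/(1-\eps)^2\rfloor$ such vectors. If every row of $X$ is
orthogonal to all of them, then $\sum_b\|S_{x_b}\|^2\ge\eps^2\|X\|^2$.
This imposes $d$ linear conditions for each such vector. Let $\cX$ be the
intersection of the two subspaces. \qed

\subsection{Proof of Theorem~\ref{thm:frob}}
By \eqref{eq:crit}, Lemma~\ref{lem:pos} applies with $\kappa=1$. The map
$X\mapsto WX^\top$ is injective on $\cX$, and the Hessian is positive
definite on its image. Take $\eps=d^{-1/5}/2$. Since
$(1-\eps)^{-2}\le1+6\eps$ for $\eps\le1/2$, we get
\[
\Ind_0(W)\le\operatorname{codim}\cX
\le\big(d+3d^{4/5}+2304\,d^{4/5}\big)\ell.
\]
This proves \eqref{eq:lin}. Applying \eqref{eq:lin} to the core, whose
size is at most $216\ell$, and using Theorem~\ref{thm:core}(a), gives
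\eqref{eq:quad}.

By \eqref{eq:lin} and $\ell\le d$, every limit point lies in the triangle.
The remaining claims were proved in Section~\ref{sec:famF}. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
The existence claim was proved in Section~\ref{sec:famN}. For the upper
bound, let $W$ be critical with $\cL_\cN(W)\le L$. Then
$\ell=\|R\|^2\le L/6$. Implicit constants below depend only on $L$.

We first show that $r$ is small. By \eqref{eq:tau}, $\tau\le\ell$ and
$q\ge d-\ell$. Apply Lemma~\ref{lem:axes}, with $\eps=d^{-1/2}$, to
normalized rows giving a basis of $\cW$. We obtain normalized rows $v_i$,
$i\in I$, with $|I|\ge d-O(\sqrt d)$, lying within distance $d^{-1/4}$ of
distinct coordinate axes. For $i\ne j$, it follows that
$|\inner{v_i,v_j}|\le2d^{-1/4}$. Hence the matrix
$N=|I|^{-1}\sum_{i\in I}v_iv_i^\top$ satisfies
\[
\|N\|^2\le|I|^{-1}+4d^{-1/2}=O(d^{-1/2}).
\]
By criticality and \eqref{eq:tilde},
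\[
0=\tilde R(v_i,v_i,r)=R(v_i,v_i,r)+\inner{r,v_i}^2+\tfrac12\|r\|^2.
\]
Averaging over $i\in I$ gives
$\frac12\|r\|^2\le|\inner{R_r,N}|\le\sqrt\ell\,\|r\|\,\|N\|$. Therefore
$\|r\|=O(d^{-1/4})$.

Now fix $\eps\in(0,1)$, depending only on $L$, so small that
\[
\Big\lfloor\frac{L}{6(1-\eps)^2}\Big\rfloor=\lfloor L/6\rfloor.
\]
Since $S_x=\diag(x)-R_x$, Lemma~\ref{lem:pos} applies with
$\kappa=1+\sqrt{L/6}$. It gives a subspace $\cX$ of codimension at most
$\lfloor L/6\rfloor d+O(1)$. Let $X\in\cX$ and $U=WX^\top$. By
\eqref{eq:tilde}, \eqref{eq:hess1}, \eqref{eq:hessN} and the inequality
$\|\dot S\|_\cN^2\ge6\|\dot S\|^2$,
\begin{align*}
H_\cN[U]&\ge6H_F[U]-36\sum_i\big(\inner{r,w_i}\|u_i\|^2
+2\inner{r,u_i}\inner{w_i,u_i}\big)\\
&=6H_F[U]-36\inner{S_r,X^\top X}-72\inner{S_{X^\top r},X}\\
&\ge\big(18\eps^2-108\,\kappa\|r\|\big)\|X\|^2.
\end{align*}
For large $d$, this is positive for every nonzero $X\in\cX$. Hence
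\[
\Ind_0(W)\le\operatorname{codim}\cX\le\lfloor L/6\rfloor d+O(1),
\]
as claimed. \qed

\end{document}
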